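\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\tu}{\tilde{\mathbf{u}}}
\newcommand{\tv}{\tilde{\mathbf{v}}}

\title{An Elementary Proof of Optimal Singular Value Shrinkage\\ for Randomly Contaminated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-rank matrix is observed after noise, deletions, outliers and corruptions have hit its entries at random. Barash and Gavish identified the asymptotically optimal way to shrink, or to threshold, the observed singular values. Their proof rests on the isotropic local Marchenko--Pastur law and on the theory of finite-rank perturbations. We give a short proof that assumes no result about random matrices. It consists of one leave-one-out computation, one barrier argument and one use of convexity. The proof also controls the singular values at the edge of the noise bulk, and shows that the optimal shrinker matches an oracle that chooses every singular value with knowledge of the target.
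\end{abstract}

\section{Introduction}

Many tasks in data analysis come down to estimating a low-rank $m$-by-$n$ matrix $X$, with $m\le n$, from a damaged copy $Y$. The usual starting point is the singular value decomposition (SVD)
\[
Y=\sum_{j=1}^m y_j\bu_j\bv_j',\qquad y_1\ge\dots\ge y_m .
\]
The truncated SVD (TSVD) keeps the first $r=\operatorname{rank}X$ terms. A \emph{hard threshold} $\lambda$ keeps the terms with $y_j>\lambda$. More generally, a \emph{shrinker} $\eta:[0,\infty)\to\R$ gives the estimate
\[
\hat X_\eta=\sum_{j=1}^m\eta(y_j)\,\bu_j\bv_j' .
\]
The best threshold and the best shrinker under white noise were found in \cite{SN,GD14,GD17}, and missing entries were treated in \cite{N}. Barash and Gavish \cite{BG} extended the formulas to a large family of contaminations. The purpose of this paper is to prove their results simply and from first principles.

\subsection{Overview of main results}

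\paragraph{General contamination model.}
The data are $Y=A\odot X+B$, where $\odot$ is the entrywise product and the pairs $(A_{ij},B_{ij})$ are i.i.d. The entries of $A$ have mean $\mu_A>0$. Those of $B$ have mean $0$ and variance $\sigma_B^2/n>0$. The loss is $\|\hat X-X\|_F^2$. Since $\E Y=\mu_AX$, the terms kept by the TSVD or by a threshold are divided by $\mu_A$. Put
\[
\beta=m/n,\qquad c^2=\tfrac12\Big(1+\beta+\sqrt{1+14\beta+\beta^2}\Big),\quad c>0.
\]
Here are the four theorems of \cite{BG}. Section~\ref{sec:results} gives their exact meaning.

\begin{thm}\label{thm:hard}
The unique optimal hard threshold is $\lambda^*=\sigma_B\sqrt{(c+1/c)(c+\beta/c)}$.
\end{thm}

\begin{thm}\label{thm:shrink}
The unique optimal shrinker is
\[
\eta^*(y)=\frac{\sigma_B^2}{\mu_A\,y}\sqrt{\big((y/\sigma_B)^2-\beta-1\big)^2-4\beta}
\quad\text{for }y\ge\sigma_B(1+\sqrt\beta),
\]
with $\eta^*(y)=0$ for smaller $y$.
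\end{thm}

\begin{thm}\label{thm:crit}
The critical signal levels of $\eta^*$ and $\lambda^*$ are $(\sigma_B/\mu_A)\beta^{1/4}$ and $(\sigma_B/\mu_A)c$.
\end{thm}

\begin{thm}\label{thm:worst}
For $\beta=1$ and rank $r$, the worst-case asymptotic losses of the TSVD, $\lambda^*$ and $\eta^*$ are $5r$, $3r$ and $2r$, each multiplied by $(\sigma_B/\mu_A)^2$.
\end{thm}

\paragraph{What is simpler.}
The proof in \cite{BG} imports the isotropic local law \cite{BEKYY}, two perturbation estimates from \cite{N}, and the outlier and singular vector theorems of \cite{BGN}. The last of these needs, in turn, the limit of the norm of the noise \cite{YBK}. We replace all of this by four observations.
\begin{enumerate}
\item The fluctuation of $A$ can be counted as additive noise. No perturbation estimate is then needed.
\item Leaving out one column of $Y$ gives the limiting spectral measure of $YY'$ in each signal direction. Its atom locates the outlier. The absence of other atoms shows that the remaining singular vectors are useless. Weak, critical and strong signals are handled together.
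\item If a signal value $x$ produces an outlier at $\phi(x)$, convexity forces the optimal weight to be $x\,d\phi/dx$. The formulas for left and right singular vector angles are not needed.
\item Adding the columns of the noise one at a time shows that its Gram matrix lies below the bulk edge, up to a correction of vanishing trace. This bounds the norm of the noise, and also the total weight that $\eta^*$ gives to noise.
\end{enumerate}

\subsection{Related Work}

\textbf{Optimal shrinkage.}
The formulas above, and the expansion of the loss in the data singular vectors, come from \cite{SN,GD14,N,GD17,BG}. Later work obtains rates \cite{Ding}, more general observation models \cite{DLS} and growing rank \cite{Sh}, through local laws or the determinant equation of \cite{BGN}.

Because $\eta^*$ is positive immediately above the bulk edge, one has to show that $\sum_{j>r}\eta^*(y_j)^2\to0$. Convergence of $y_{r+1}$ to the edge does not imply this. The sum is dropped in \cite{BG}. The issue is pointed out in \cite[Section 4.2]{GD17}, and its analogue for Gaussian covariance matrices is settled in \cite{DGJ}. We prove the required limit. We also compare $\eta^*$ with an oracle over all $m$ weights, a comparison that appears in \cite[Corollary 2.9]{N} conditionally on delocalization conjectures.

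\textbf{Spectral measures.}
Lemma~\ref{lem:res} is an easy case of the classical leave-one-out method; see \cite{HLNV} for general non-centered matrices. Reading outliers from the atoms of a spectral measure is the approach of Noiry \cite{Noiry}, who treats Wigner and covariance models; see also \cite{Cap}. Obtaining an overlap as the derivative of a convex limit is the familiar Hellmann--Feynman or Griffiths argument.

\textbf{Barrier methods.}
Lemma~\ref{lem:edge} uses the potential of Batson, Spielman and Srivastava \cite{BSS}, with the random shifts of Srivastava and Vershynin \cite{SV}. Chafa\"i and Tikhomirov \cite{CT} reached the sharp edge by adding extra shifts that are paid for by the fall of the potential. Webb and Lynch-Davies \cite{WL} give sharp tail bounds in this way, and our shift is a variant of their inequality (3.4). Our change is to move only the eigenvalues that come too close to the barrier. This turns the fall of the potential into the trace bound that shrinkage requires.

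\section{Contamination as Additive Noise}

Let $Z$ and $Z_{\rm out}$ be centered with variances $\sigma^2/n$ and $\tau^2/n$, let $M$ be Bernoulli$(\kappa)$, and let the three be independent. Typical contamination modes from \cite{BG} are the following.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
mode & $A_{ij}$ & $B_{ij}$ & $\mu_A$ & $\sigma_B^2$\\\hline
noise and missing entries & $M$ & $MZ$ & $\kappa$ & $\kappa\sigma^2$\\
noise and outliers & $1$ & $Z+(1-M)Z_{\rm out}$ & $1$ & $\sigma^2+(1-\kappa)\tau^2$\\
noise and corruption & $M$ & $MZ+(1-M)Z_{\rm out}$ & $\kappa$ & $\kappa\sigma^2+(1-\kappa)\tau^2$\\\hline
\end{tabular}
\end{center}
To cover them, we allow $A_{ij}$ and $B_{ij}$ to be dependent, and we do not require the variance of $A_{ij}$ to vanish. In every case
\begin{equation}\label{eq:additive}
\frac{Y}{\sigma_B}=\frac{\mu_A}{\sigma_B}X+W,\qquad
W_{ij}=\frac{(A_{ij}-\mu_A)X_{ij}+B_{ij}}{\sigma_B}.
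\end{equation}
Given $X$, the entries of $W$ are independent and centered. They need not be identically distributed, and our proof never asks them to be.

\section{Signal Model}\label{sec:model}

We let $n\to\infty$ and usually omit the index $n$. The assumptions on the signal are those of \cite{BG}.
\begin{itemize}
\item[\bf A1] $m\le n$ and $\beta_n=m/n\to\beta\in(0,1]$. From now on $\beta$ denotes this limit.
\item[\bf A2] $X=\sum_{i=1}^r x_i\tu_i\tv_i'$ is an SVD, with $r$ and $x_1>\dots>x_r>0$ fixed.
\item[\bf A3] Either {\bf(A3.1)} the singular vectors are Haar distributed, or {\bf(A3.2)} they are deterministic and all their entries are at most $C(\log n)^D/\sqrt n$ in absolute value, for fixed $C,D$.
\end{itemize}

\begin{defn}[Signal model]
The sequence $Y=A\odot X+B$ follows the signal model if the signals satisfy A1--A3 and are independent of the contamination, $\mu_A$ and $\sigma_B$ are fixed, and each moment of $A_{ij}$ and of $\sqrt nB_{ij}$ is bounded in $n$.\footnote{This is the bounded moment hypothesis of \cite{BG}, in the normalization required by \cite{BEKYY}. The factor $\sqrt n$ cannot be omitted: if $B_{ij}=\pm1$ with probability $1/(2n)$ each and is $0$ otherwise, then $\|B\|$ and the loss of $\eta^*$ are unbounded.}
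\end{defn}

\section{Main Results}\label{sec:results}

As in their statements above, $\eta^*$ and $\lambda^*$ are computed from the actual ratio $\beta_n$. (The remark ending Section~\ref{sec:proofs} discusses using $\beta$ instead.) Competing shrinkers are arbitrary and may depend on $n$.

\begin{defn}[Optimality]
A shrinker is \emph{optimal} if, for every signal in the model, its loss has an almost sure limit $L_\infty$, and the loss of every other shrinker almost surely has lower limit at least $L_\infty$. Optimal thresholds are defined in the same way among thresholds.
\end{defn}

Uniqueness in Theorem~\ref{thm:hard} means that the limit of $\lambda^*$ is the only optimal fixed threshold. Uniqueness in Theorem~\ref{thm:shrink} means two things. First, every optimal $\eta$ satisfies $\|\hat X_\eta-\hat X_{\eta^*}\|_F\to0$ almost surely. Second, if $\eta$ does not depend on $n$, it equals the limit of $\eta^*$ at each of its continuity points in $[\sigma_B(1-\sqrt\beta),\infty)$. Some such wording is necessary, since under Gaussian noise a shrinker can be changed at one point with no effect.

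The \emph{critical signal level} is the infimum of those $x$ for which a rank-one signal of size $x$ has $L_\infty<x^2$, the loss of the zero estimate. The \emph{worst case} is the supremum of $L_\infty$ over $x_1>\dots>x_r>0$. Both are computed from the next lemma, in which
\[
\phi(t)=\sqrt{1+\beta+t^2+\beta/t^2},\qquad
\psi(t)=\frac{(t^2-\beta/t^2)_+}{\phi(t)},\qquad
\gamma(t)=t^2-1-\beta-\frac{3\beta}{t^2}.
\]
On $[\beta^{1/4},\infty)$ the function $\phi$ increases from $1+\sqrt\beta$ to $\infty$. The function $\gamma$ is increasing, and its zero is $c>\beta^{1/4}$.

\begin{lemma}[Asymptotic losses]\label{lem:loss}
With $t_i=\mu_Ax_i/\sigma_B$,
\[
L_\infty(\eta^*)=\frac{\sigma_B^2}{\mu_A^2}\sum_{i=1}^r\big(t_i^2-\psi(t_i)^2\big),\qquad
L_\infty(\lambda^*)=\frac{\sigma_B^2}{\mu_A^2}\sum_{i=1}^r\big(t_i^2-\gamma(t_i)_+\big).
\]
\end{lemma}

\section{Proofs}\label{sec:proofs}

A prime denotes transposition without conjugation, $\preceq$ is the semidefinite order, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We write $\xi=\Ot(a)$ if $\|\xi\|_p\le C_p(\log n)^Ca$ for every $p\ge2$, uniformly in the indices and parameters involved. Such bounds can be added and multiplied, by the inequalities of Minkowski and H\"older. By Markov's inequality and Borel--Cantelli, they imply for each $\epsilon>0$ that almost surely $|\xi|\le n^\epsilon a$ for large $n$.

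\paragraph{Normal form.}
A coordinate of a uniform unit vector in $\R^m$ exceeds $s$ in absolute value with probability at most $2e^{-ms^2/2}$. So A3.1 almost surely implies the bounds in A3.2, and by conditioning we may take $X$ deterministic. Then $X_{ij}=\Ot(1/n)$, and the triangle inequality in \eqref{eq:additive} gives
\begin{equation}\label{eq:W}
\|W_{ij}\|_p\le C_pn^{-1/2},\qquad n\,\E W_{ij}^2=1+\Ot(n^{-1/2}).
\end{equation}
Rename $Y/\sigma_B$ as $Y$ and $\mu_AX/\sigma_B$ as $X$. This multiplies all losses by $(\mu_A/\sigma_B)^2$ and reduces every statement to the case $\mu_A=\sigma_B=1$. From here on we assume only that
\[
Y=X+W,
\]
where $X$ satisfies A1, A2 and A3.2, and $W$ has independent centered entries satisfying \eqref{eq:W}.

Put $d_j=\bu_j'X\bv_j$. The matrices $\bu_j\bv_j'$ are orthonormal, so for any weights $\eta_j$,
\begin{equation}\label{eq:pyth}
\Big\|\sum_j\eta_j\bu_j\bv_j'-X\Big\|_F^2=\|X\|_F^2-\sum_jd_j^2+\sum_j(\eta_j-d_j)^2 .
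\end{equation}
All the results follow from this identity and one lemma.

\begin{lemma}\label{lem:main}
Let $k$ be the number of $x_i$ that exceed $\beta^{1/4}$. Almost surely:
\begin{enumerate}
\item[(a)] $y_j\to\phi(x_j)$ for $j\le k$, and $y_j\to1+\sqrt\beta$ for each fixed $j>k$. Every point of $[1-\sqrt\beta,1+\sqrt\beta]$ is a limit of singular values of $Y$.
\item[(b)] $d_j\to\psi(x_j)$ for $j\le k$.
\item[(c)] $\sum_{j>k}d_j^2\to0$.
\item[(d)] $\sum_{j>k}\eta^*(y_j)^2\to0$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:hard}.}
By \eqref{eq:pyth}, keeping the terms in a set $J$ has loss
\begin{equation}\label{eq:keep}
\|X\|_F^2-\sum_{j\in J}(2y_jd_j-y_j^2).
\end{equation}
For $j\le k$ the summand tends to $2\phi(x_j)\psi(x_j)-\phi(x_j)^2=\gamma(x_j)$. For $j>k$ it is at most $d_j^2$. By (c), the lower limit of the loss is therefore at least $\sum_i(x_i^2-\gamma(x_i)_+)$, however $J$ is chosen.

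Any thresholds converging to $\phi(c)$, and in particular $\lambda^*$, attain this bound. Indeed, they eventually discard all $j>k$, and among $j\le k$ they keep those with $x_j>c$ and discard those with $x_j<c$. An index with $x_j=c$ contributes $o(1)$ either way.

If $\lambda\ne\phi(c)$, take a rank-one signal with $x>\beta^{1/4}$ and $\phi(x)$ strictly between $\lambda$ and $\phi(c)$. Then $\lambda$ eventually makes the wrong decision about $y_1$, at an extra cost of $|\gamma(x)|>0$. \qed

\paragraph{Proof of Theorem~\ref{thm:shrink}.}
Since $(\phi(x)^2-1-\beta)^2-4\beta=(x^2-\beta/x^2)^2$, part (a) gives $\eta^*(y_j)\to\psi(x_j)$ for $j\le k$. Together with (b), (c) and (d), this yields
\begin{equation}\label{eq:oracle}
\sum_{j=1}^m\big(\eta^*(y_j)-d_j\big)^2\to0\quad\text{almost surely.}
\end{equation}
By \eqref{eq:pyth}, the loss of $\eta^*$ tends to $\sum_i(x_i^2-\psi(x_i)^2)$, and no choice of weights has a smaller lower limit.

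If $\eta$ is also optimal, \eqref{eq:pyth} forces \eqref{eq:oracle} to hold for $\eta$. Hence $\sum_j(\eta(y_j)-\eta^*(y_j))^2\to0$. By (a), every $y\ge1-\sqrt\beta$ is a limit of singular values for a suitable rank-one signal. This gives agreement at continuity points. \qed

\paragraph{Proof of Lemma~\ref{lem:loss} and Theorems~\ref{thm:crit} and~\ref{thm:worst}.}
Both losses in Lemma~\ref{lem:loss} have just been computed. Theorem~\ref{thm:crit} follows because $\psi(x)>0$ exactly when $x>\beta^{1/4}$, and $\gamma(x)>0$ exactly when $x>c$.

Now let $\beta=1$. By \eqref{eq:keep} and Lemma~\ref{lem:main}, a component of size $x$ costs the TSVD $x^2+4$ if $x\le1$, and $2+3/x^2$ otherwise. It costs $\lambda^*$ the amount $\min(x^2,2+3/x^2)$. It costs $\eta^*$ the amount $x^2$ if $x\le1$, and $2-1/x^2$ otherwise. The three suprema are $5$, $3$ and $2$. \qed

\bigskip
We turn to Lemma~\ref{lem:main}, which takes three preparatory lemmas. Our probabilistic tool is Burkholder's inequality \cite{Bu} in the following form: martingale differences $\xi_j$ satisfy $\|\sum\xi_j\|_p^2\le C_p\sum\|\xi_j\|_p^2$ for $p\ge2$. For a column $\bw$ of $W$, a fixed complex vector $\mathbf a$ and a fixed complex symmetric matrix $P$, it gives
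\begin{equation}\label{eq:quad}
\|\mathbf a'\bw\|_p\le \frac{C_p\|\mathbf a\|}{\sqrt n},\qquad
\|\bw'P\bw-\E\bw'P\bw\|_p\le \frac{C_p\|P\|_F}{n}.
\end{equation}
For the second bound, use the differences $P_{ii}(w_i^2-\E w_i^2)+2w_i\sum_{l<i}P_{il}w_l$ and the first bound. Also, by \eqref{eq:W},
\begin{equation}\label{eq:mean}
\E\bw'P\bw=\frac1n\sum_iP_{ii}\big(1+\Ot(n^{-1/2})\big).
\end{equation}

\begin{lemma}[Leaving out a column]\label{lem:res}
Let $z$ range over a bounded set, with $h=\operatorname{Im}z\in(0,1]$. Put
\[
G=(zI-YY')^{-1},\qquad g=\tfrac1n\E\tr G,\qquad \omega_n=z(1-g)-1 .
\]
For every deterministic real unit vector $\bu$ with $XX'\bu=x^2\bu$, where $x\ge0$,
\begin{align}
\bu'G\bu-\E\bu'G\bu&=\Ot(h^{-3}n^{-1/2}),\label{eq:conc}\\
(\omega_n-x^2)\,\E\bu'G\bu&=1-g+\Ot(h^{-5}n^{-1/2}).\label{eq:dir}
\end{align}
Consequently
\begin{equation}\label{eq:trace}
\tfrac1n\tr G=g+\Ot(h^{-3}n^{-1/2}),\qquad \omega_ng=\beta_n(1-g)+\Ot(h^{-5}n^{-1/2}).
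\end{equation}
The case $X=0$ is included.
\end{lemma}

\begin{proof}
Let $\by_j$ be the $j$-th column of $Y$. Its mean has norm $\Ot(n^{-1/2})$ by A3.2, and $\|\by_j\|=\Ot(1)$. Define $G_j$ like $G$, with this column removed. Then $G_j$ is independent of $\by_j$, and $\|G\|,\|G_j\|\le1/h$. With $\alpha_j=1+\by_j'G\by_j=\Ot(1/h)$, the resolvent identity gives
\[
G\by_j=\alpha_jG_j\by_j,\qquad G-G_j=\alpha_jG_j\by_j\by_j'G_j,\qquad \alpha_j(1-\by_j'G_j\by_j)=1 .
\]
By \eqref{eq:quad}, for deterministic unit vectors $\bu,\bv$,
\begin{equation}\label{eq:one}
\bv'(G-G_j)\bu=\Ot(h^{-3}n^{-1}).
\end{equation}
Let $\E_j$ condition on the first $j$ columns. The martingale differences of $\bu'G\bu$ are $(\E_j-\E_{j-1})\bu'(G-G_j)\bu$, so Burkholder's inequality gives \eqref{eq:conc}. Summing over an eigenbasis of $XX'$ gives the first half of \eqref{eq:trace}, and by \eqref{eq:one} the same estimate holds for $G_j$. Now \eqref{eq:quad} and \eqref{eq:mean} give $\by_j'G_j\by_j=g+\Ot(h^{-3}n^{-1/2})$. Therefore
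\[
(1-g)\alpha_j=1+\alpha_j(\by_j'G_j\by_j-g)=1+\Ot(h^{-4}n^{-1/2}).
\]

The identity $zG-I=YY'G$ gives
\[
z\,\bu'G\bu-1=\sum_j\alpha_j(\bu'\by_j)(\by_j'G_j\bu),
\]
and each product $(\bu'\by_j)(\by_j'G_j\bu)$ is $\Ot(1/(nh))$. Multiply by $1-g$ and take expectations:
\[
(1-g)(z\,\E\bu'G\bu-1)=\sum_j\bu'\,\E[\by_j\by_j']\,\E[G_j]\,\bu+\Ot(h^{-5}n^{-1/2}).
\]
Since $\|\E\by_j\by_j'\|=\Ot(1/n)$, \eqref{eq:one} lets us replace $G_j$ by $G$. Moreover $\sum_j\E\by_j\by_j'=XX'+I+\Ot(n^{-1/2})$ in operator norm. So the sum equals $(1+x^2)\E\bu'G\bu$ within the stated error, which is \eqref{eq:dir}. Finally, sum \eqref{eq:dir} over the eigenbasis, in which only $r$ vectors have $x\ne0$, and divide by $n$.
\end{proof}

The next lemma concerns the noise alone.

\begin{lemma}[The bulk edge]\label{lem:edge}
Let $b=\sqrt{\beta_n}$ and $\rho=n^{-0.49}$. Almost surely, for all large $n$ there is a matrix $R\succeq0$ with
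\[
WW'\preceq\big((1+b)^2-\rho/2\big)I+R,\qquad \tr R\le n^{-0.02}.
\]
In particular, $\limsup\|W\|\le1+\sqrt\beta$.
\end{lemma}

\begin{proof}
Put $g_*=b/(1+b)\le1/2$. Call a symmetric matrix $M$ \emph{admissible} if $M\succeq\rho I$ and $\tr M^{-1}\le ng_*$. We shall subtract $\bw\bw'$ for one column $\bw$ after another, and restore admissibility each time.

\emph{Step 1: one column.} Let $M$ be admissible, $P=M^{-1}$ and $F=\|P\|_F$. Set
\[
q=\frac{n\,\bw'P^2\bw}{F^2},\qquad a=\bw'P\bw+\frac{q}{n\rho}.
\]
If $a>3/4$, skip the column and put $\delta=0$. Otherwise put
\[
\delta=\frac{q}{n(1-a)},\qquad H=(M+\delta I)^{-1},\qquad N=M+\delta I-\bw\bw' .
\]
The matrices $H$ and $P$ commute, and $P/(1+\delta/\rho)\preceq H\preceq P$. Thus $\bw'H\bw<1$, so $N$ is positive definite. Moreover
\[
\tr P-\tr H=\delta\tr PH\ge\frac{\delta F^2}{1+\delta/\rho}
=\frac{\bw'P^2\bw}{1-\bw'P\bw}\ge\frac{\bw'H^2\bw}{1-\bw'H\bw}=\tr N^{-1}-\tr H,
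\]
where the last equality is the Sherman--Morrison formula. So $\tr N^{-1}\le\tr M^{-1}$.

Now raise every eigenvalue $s<\rho$ of $N$ to $\rho$. This adds a matrix $R_\bw\succeq0$. Since $1/s-1/\rho\ge(\rho-s)/\rho^2$, the new matrix $M^+=N+R_\bw$ is admissible, and
\begin{equation}\label{eq:pay}
\tr R_\bw\le\rho^2\big(\tr M^{-1}-\tr(M^+)^{-1}\big).
\end{equation}

\emph{Step 2: the mean shift.} Keep $M$ fixed, and write $\bar q=\E q$, $\bar a=\E a$ and $\zeta=a-\bar a$. By \eqref{eq:mean} and $1/(n\rho)\le n^{-1/2}$, we have $\bar q=1+\Ot(n^{-1/2})$ and $\bar a\le g_*+\Ot(n^{-1/2})$. Admissibility gives $F^2\le n/\rho$ and $\|P^2\|_F\le F\min(F,1/\rho)$. So by \eqref{eq:quad},
\[
\|q-\bar q\|_p\le C_p\min\Big(1,\frac1{\rho F}\Big),\qquad
\|\zeta\|_p\le C_p\Big(\frac Fn+\frac1{n\rho}\Big)\le\frac{2C_p}{\sqrt{n\rho}} .
\]
Hence the probability of skipping is $O(n^{-K})$ for every $K$. Also, $\E q\zeta=\E(q-\bar q)\zeta$ and $\E q\zeta^2$ are both $O(1/(n\rho))$. When $a\le3/4$,
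\[
\frac1{1-a}=\frac{1-\bar a+\zeta+\zeta^2/(1-a)}{(1-\bar a)^2}\le\frac{1-\bar a+\zeta+4\zeta^2}{(1-\bar a)^2},
\]
and for large $n$ the right side is positive for every real $\zeta$. Multiplying by $q$ and taking expectations, we get, uniformly in $M$,
\begin{equation}\label{eq:shift}
n\,\E\delta\le\frac{\bar q}{1-\bar a}+O\Big(\frac1{n\rho}\Big)\le1+b+\Ot(n^{-1/2}).
\end{equation}

\emph{Step 3: all columns.} Start from $M_0=b(1+b)I$, which has $\tr M_0^{-1}=ng_*$ and is admissible for large $n$. Apply Step 1 to the columns in order. Let $M_n$ be the result, $\delta_j$ the shifts, and $R$ the sum of the corrections. Each column is independent of the matrix that it meets, so Step 2 applies conditionally. Since $0\le\delta\le4q/n$, Burkholder's inequality gives $\sum_j(\delta_j-\E_{j-1}\delta_j)=\Ot(n^{-1/2})$. Using \eqref{eq:shift}, we see that almost surely, for large $n$, no column is skipped and $\sum_j\delta_j\le1+b+\rho/2$. Then
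\[
\rho I\preceq M_n\preceq T:=\big((1+b)^2+\rho/2\big)I-WW'+R,
\]
which is the claimed matrix inequality. Summing \eqref{eq:pay} gives
\begin{equation}\label{eq:R}
\tr R\le\rho^2\big(ng_*-\tr M_n^{-1}\big)\le n\rho^2 .
\end{equation}

\emph{Step 4: the potential falls only slightly.} Apply Lemma~\ref{lem:res} with $X=0$, $z=(1+b)^2+\ii h$ and $h=n^{-1/12}$. The second half of \eqref{eq:trace} rearranges to
\[
\big((1+b)g-b\big)^2=\ii h\,g(1-g)+\Ot(h).
\]
This forces $g$ to be bounded, and then $g=g_*+\Ot(n^{-1/24})$. By \eqref{eq:trace}, the same estimate holds for $\frac1n\tr G$. Next, $T+\ii hI=G^{-1}+D$, where $D=\rho I/2+R\succeq0$ has trace at most $n\rho$ by \eqref{eq:R}. By the resolvent identity, almost surely for large $n$,
\[
\tr M_n^{-1}\ge\tr T^{-1}\ge\operatorname{Re}\tr(T+\ii hI)^{-1}\ge\operatorname{Re}\tr G-\frac{n\rho}{h^2}\ge n\big(g_*-n^{-0.04}\big).
\]
Inserting this in \eqref{eq:R} gives $\tr R\le n\rho^2\cdot n^{-0.04}=n^{-0.02}$.
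\end{proof}

\begin{lemma}[Spectral measures]\label{lem:meas}
For $i\le r$, the probability measure $\sum_j\langle\bu_j,\tu_i\rangle^2\delta_{y_j^2}$ almost surely converges weakly to a measure $\nu_i$ whose support contains $[(1-\sqrt\beta)^2,(1+\sqrt\beta)^2]$. If $x_i>\beta^{1/4}$, then $\nu_i$ has exactly one atom, at $\phi(x_i)^2$. Otherwise it has none.
\end{lemma}

\begin{proof}
Write $x=x_i$ and fix $z$ with $h=\operatorname{Im}z\in(0,1]$. The sequence $\omega_n$ is bounded. Also $\operatorname{Im}\omega_n\ge h$, because $\operatorname{Im}\frac z{z-s}\le0$ for $s\ge0$. Multiplying the second half of \eqref{eq:trace} by $z/\omega_n$ shows that every limit point $\omega$ satisfies
\begin{equation}\label{eq:omega}
z=1+\beta+\omega+\beta/\omega .
\end{equation}
The two roots of this equation have product $\beta$, so only one lies in the upper half-plane. Thus $\omega_n\to\omega$. Taking imaginary parts shows that $|\omega|>\sqrt\beta$, so $\omega$ is the root of larger modulus.

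The Stieltjes transform of our measure is $\tu_i'G\tu_i$. By \eqref{eq:conc} and \eqref{eq:dir}, it converges almost surely to
\[
S(z)=\frac{1+\omega}{z(\omega-x^2)}=\frac{(1+\omega)\big(1-\beta/(\omega x^2)\big)}{z\,\big(z-\phi(x)^2\big)},
\]
where the second form uses \eqref{eq:omega}. The supports are bounded by Lemma~\ref{lem:edge}. Convergence on a countable dense set of $z$ therefore gives weak convergence to a measure $\nu_i$ with transform $S$.

We have $\nu_i\{s\}=\lim_{h\downarrow0}\ii h\,S(s+\ii h)$. The numerator of the second form is locally bounded, so only $0$ and $\phi(x)^2$ can be atoms. As $z\to0$ we have $\omega\to-1$, so $0$ is not an atom. As $z\to\phi(x)^2$ we have $\omega\to\max(x^2,\beta/x^2)$, and the numerator has a nonzero limit exactly when $x^4>\beta$.

On the open interval between $(1-\sqrt\beta)^2$ and $(1+\sqrt\beta)^2$, the boundary values of $\omega$ are continuous and not real. By the first form, the same is true of $S$. So $\nu_i$ has a positive density there.
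\end{proof}

\paragraph{Proof of Lemma~\ref{lem:main}.}
By weak convergence, if $y_{j_n}^2\to s$ along a subsequence, then along it
\begin{equation}\label{eq:port}
\limsup\,\langle\bu_{j_n},\tu_i\rangle^2\le\nu_i\{s\}.
\end{equation}

(a) For $i>k$ the measure $\nu_i$ has no atoms, so $\max_j|\langle\bu_j,\tu_i\rangle|\to0$. Choose a unit vector $\bu$ in the span of $\bu_1,\dots,\bu_{k+1}$ that is orthogonal to $\tu_1,\dots,\tu_k$. Then $\|X'\bu\|\to0$, and by Lemma~\ref{lem:edge},
\[
y_{k+1}\le\|Y'\bu\|\le\|W\|+o(1)\le1+\sqrt\beta+o(1).
\]
Every point in the support of a $\nu_i$ is a limit of squared singular values. This proves the claim about the interval, and hence $y_j\to1+\sqrt\beta$ for fixed $j>k$. It also shows that the $k$ numbers $\phi(x_1)>\dots>\phi(x_k)>1+\sqrt\beta$ are limits of singular values. Only $y_1,\dots,y_k$ can approach them, so $y_j\to\phi(x_j)$ for $j\le k$.

(b) Fix $l\le k$. Part (a) applies to $tX+W$, simultaneously for all rational $t>0$. By Ky Fan's maximum principle, the sum of the $l$ largest singular values of this matrix is at least
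\[
\sum_{j\le l}\bu_j'(tX+W)\bv_j=\sum_{j\le l}y_j+(t-1)\sum_{j\le l}d_j .
\]
So every limit point $\Delta$ of the bounded sequence $\sum_{j\le l}d_j$ satisfies
\[
\sum_{j\le l}\phi(tx_j)\ge\sum_{j\le l}\phi(x_j)+(t-1)\Delta
\]
for all rational $t$ near $1$. Letting $t\to1$ from both sides gives $\Delta=\sum_{j\le l}x_j\frac{d\phi}{dx}(x_j)=\sum_{j\le l}\psi(x_j)$. Now take differences in $l$.

(c) No $\nu_i$ has an atom in $[0,(1+\sqrt\beta)^2]$. By (a) and \eqref{eq:port}, $\max_{j>k}|\langle\bu_j,\tu_i\rangle|\to0$ for every $i$. Since $d_j=\sum_ix_i\langle\bu_j,\tu_i\rangle\langle\bv_j,\tv_i\rangle$ and $\sum_j\langle\bv_j,\tv_i\rangle^2\le1$,
\[
\sum_{j>k}d_j^2\le r\sum_{i=1}^rx_i^2\max_{j>k}\langle\bu_j,\tu_i\rangle^2\to0 .
\]

(d) The terms with $k<j\le r$ tend to $0$ by (a). For the others, note that with $b=\sqrt{\beta_n}$,
\[
\eta^*(y)^2=\big(y^2-(1+b)^2\big)_+\,\frac{y^2-(1-b)^2}{y^2}\le\big(y^2-(1+b)^2\big)_+ .
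\]
Let $\lambda_j(\cdot)$ denote the $j$-th largest eigenvalue. As $X$ has rank $r$, Weyl's inequalities and Lemma~\ref{lem:edge} give $y_{j+r}^2\le\lambda_j(WW')\le(1+b)^2+\lambda_j(R)$. Hence $\sum_{j>r}\eta^*(y_j)^2\le\tr R\to0$. \qed

\paragraph{Remark on the aspect ratio.}
Because of the spare $\rho/2$ in Lemma~\ref{lem:edge}, the proof is unchanged if $\eta^*$ is computed from the limit $\beta$, provided $\beta_n\le\beta+O(n^{-1/2})$. Some condition of this kind is necessary. If the true ratio tends to $\tilde\beta>\beta$, part (a) shows that the shrinker computed from $\beta$ has loss tending to infinity. Letting $\tilde\beta$ decrease to $\beta$ slowly enough gives a sequence with $\beta_n\to\beta$ along which that loss still diverges in probability.

\section{Conclusions}

The optimal threshold and shrinker under random contamination follow from rank-one updates, a martingale inequality and convexity. The argument also gives more than optimality among shrinkers. By \eqref{eq:pyth} and \eqref{eq:oracle}, no estimator $\sum_j\eta_j\bu_j\bv_j'$ beats $\eta^*$ asymptotically, even if its weights depend on $X$.

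Every estimator that commutes with left and right orthogonal transformations has this form. Indeed, a diagonal $Y$ is unchanged when row $j$ and column $j$ change sign together, or when a zero column changes sign, so its estimate must be diagonal. Thus $\eta^*$ is asymptotically as good as the best rotation-invariant estimator, as Barash and Gavish anticipated in their conclusions.

\end{document}
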